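# A Short Proof of the Scalarization Theorem for Cone Saddle Points under Cone Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a function of two variables take values in a Hausdorff locally convex space ordered by a pointed convex cone with nonempty interior. Under a cone-convexity assumption, Tanaka identified its weak cone saddle points with Nash equilibria of linearly scalarized games. He did the same for its proper cone saddle points when the cone has a compact base. We give a short proof of this characterization from the Hahn–Banach extension theorem alone. The three separation theorems of the original proof are replaced by the separation of one point from a cone, and the convexity of the contingent cone is not needed. Tanaka's necessary condition involving strict equilibria is false as printed, and we prove it with an additional hypothesis which is also necessary. The same method removes the compact base assumption when the value space is separable and metrizable.

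**Key words.** cone saddle points, semi-saddle points, linear scalarization, proper efficiency, Hahn–Banach theorem.

## 1. Introduction

When the payoff of a two-person game is a vector, a saddle point is a pair of strategies from which neither player can move to an outcome that is better in the order given by a cone. Such points are easier to handle if each player may replace the vector by a real number. It is therefore natural to ask which of them arise from a linear scalarization.

Tanaka [11] answered this question for three types of cone saddle points. His central result is the set of necessary conditions [11, Thm.3.2]. Together with the sufficient conditions [11, Thm.2.4], it gives the characterization [11, Cor.3.4]. Each type is treated there by its own tool:

- the proper type by the convexity of the contingent cone and Borwein's separation theorem for two cones [1, Prop.3];
- the ordinary type by the Dubovitskii–Milyutin theorem;
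- the weak type by the separation theorem for two convex sets.

The closest other arguments known to us concern vector optimization with one decision maker. They also separate two sets; see [7, Chaps.3 and 5] for the standard treatment, [4] for a later cone separation result, and [2] for a recent instance of the weak case. Nonlinear versions are studied in [3] and [5].

Our purpose is to show that separating a single point is enough. The cone generated by a player's deviations and the positive vectors contains the ordering cone. Every functional which is nonnegative on it is therefore a positive functional, and such functionals can be added without cancellation on the ordering cone. One functional settles the weak type, the same functional settles the ordinary type, and a finite sum settles the proper type.

The ingredients are classical. Lemma 3.1 and its proof are standard, and Section 2 condenses Tanaka's argument. Producing a strictly positive functional by adding positive ones is an idea going back to Krein and Rutman [9]; see Klee [8] and Hurwicz [6] for related results on cone separation and proper maximality. Our contribution is the resulting simplification of Tanaka's proof, together with a correction of [11, Thm.3.2(ii)].

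Section 2 contains the definitions and the sufficient conditions. Section 3 proves the main theorem and compares the proof with the earlier ones. Section 4, which is not needed for the main theorem, weakens the compact base assumption. The existence theorems of [11, Sec.4] are applications of the sufficient conditions, and we do not revisit them.

In what follows, $Z\neq\{0\}$ is a real Hausdorff locally convex space with topological dual $Z^*$, and $Z_+$ is a convex cone with $Z_+\cap(-Z_+)=\{0\}$ and $\operatorname{int}Z_+\neq\emptyset$. We fix $e\in\operatorname{int}Z_+$ and put $Z_-:=-Z_+$. Note that $0\notin\operatorname{int}Z_+$ and $\operatorname{int}Z_++Z_+\subset\operatorname{int}Z_+$. We write
$$Z_+^*:=\{z^*\in Z^*\mid z^*\ge0\text{ on }Z_+\},\qquad Z_+^{*i}:=\{z^*\in Z^*\mid z^*>0\text{ on }Z_+\setminus\{0\}\},$$
and $\operatorname{cone}[A]:=\{\lambda a\mid\lambda\ge0,\ a\in A\}$. A *compact base* of $Z_+$ is a compact convex set $B$ with $0\notin B$ and $Z_+=\operatorname{cone}[B]$.

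The only theorem quoted in the proofs of Sections 2 and 3 is the Hahn–Banach extension theorem [10, Thm.3.2]: *if $q:Z\to\mathbb R$ is sublinear, then a linear functional on a subspace which is majorized there by $q$ has a linear extension to $Z$ majorized by $q$.*

## 2. Sufficient conditions

Let $X$ and $Y$ be nonempty sets, let $f:X\times Y\to Z$, and put $M:=f(X,Y)$. Given $(x_0,y_0)\in X\times Y$, set $z_0:=f(x_0,y_0)$ and
$$D_1:=f(X,y_0)-z_0,\qquad D_2:=z_0-f(x_0,Y),$$
$$A_j:=D_j+Z_+,\qquad K_j:=\operatorname{cone}[A_j]\qquad(j=1,2).$$
The sign in $D_2$ lets us treat both players at once; our $K_2$ is the negative of the one in [11]. Since $0\in D_j$, we have
$$D_j\cup Z_+\subset A_j\subset K_j.\tag{1}$$

The *contingent cone* $T(A)$ of a set $A$ at the origin consists of the vectors $v$ with the following property: for every neighborhood $W$ of $v$ and every $\varepsilon>0$, there is $t\in(0,\varepsilon)$ with $tW\cap A\neq\emptyset$.

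**DEFINITION 2.1.** The point $(x_0,y_0)$ is

(a) a *$Z_+$-saddle point* if $D_j\cap Z_-=\{0\}$ for $j=1,2$;

(b) a *weak $Z_+$-saddle point* if $D_j\cap\operatorname{int}Z_-=\emptyset$ for $j=1,2$;

(c) a *proper $Z_+$-saddle point* if it is a $Z_+$-saddle point and $\operatorname{cl}T(A_j)\cap Z_-=\{0\}$ for $j=1,2$.

This is [11, Def.2.1] after a translation by $-z_0$ and, for the second player, a change of sign. Clearly (c) implies (a), and (a) implies (b).

**DEFINITION 2.2.** Let $g_1,g_2:X\times Y\to\mathbb R$. The point $(x_0,y_0)$ is a *semi-saddle point* (Nash equilibrium) of $(g_1,g_2)$ if
$$g_1(x_0,y_0)\le g_1(x,y_0),\qquad g_2(x_0,y_0)\ge g_2(x_0,y)$$
for all $x\in X$ and $y\in Y$. It is *strict* if these inequalities are strict for $x\ne x_0$ and $y\ne y_0$, respectively.

For linear $\varphi_1,\varphi_2$, the point $(x_0,y_0)$ is thus a semi-saddle point of $(\varphi_1\circ f,\varphi_2\circ f)$ exactly when
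$$\varphi_j\ge0\ \text{ on }D_j\qquad(j=1,2).\tag{2}$$

The following is [11, Thm.2.4], with its monotonicity assumptions written out.

**THEOREM 2.3.** *Let $\varphi_1,\varphi_2$ be real functions defined at least on $M$, and let $(x_0,y_0)$ be a semi-saddle point of $(\varphi_1\circ f,\varphi_2\circ f)$.*

(i) *If each $\varphi_j$ is linear on $Z$, upper or lower semicontinuous, and positive on $Z_+\setminus\{0\}$, then $(x_0,y_0)$ is a proper $Z_+$-saddle point.*

(ii) *If the semi-saddle point is strict, $\varphi_1\le\varphi_1(z_0)$ on $M\cap(z_0+Z_-)$, and $\varphi_2\ge\varphi_2(z_0)$ on $M\cap(z_0+Z_+)$, then $(x_0,y_0)$ is a $Z_+$-saddle point.*

(iii) *If $\varphi_1<\varphi_1(z_0)$ on $M\cap(z_0+\operatorname{int}Z_-)$ and $\varphi_2>\varphi_2(z_0)$ on $M\cap(z_0+\operatorname{int}Z_+)$, then $(x_0,y_0)$ is a weak $Z_+$-saddle point.*

**PROOF.** (i) The identity $\varphi_j(z)=-\varphi_j(-z)$ turns either semicontinuity into the other, so $W:=\{z\mid\varphi_j(z)<0\}$ is open. By (2), $W$ misses $A_j$, and hence $D_j$. Since $W$ is open and $tW=W$ for $t>0$, it also misses $T(A_j)$ and its closure. The claim follows because $Z_-\setminus\{0\}\subset W$ and $0\in D_j\cap T(A_j)$.

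(ii) If $f(x,y_0)-z_0\in Z_-\setminus\{0\}$, then $x\neq x_0$ and $\varphi_1(f(x,y_0))\le\varphi_1(z_0)$, contrary to strictness. The second player is treated symmetrically.

(iii) If $f(x,y_0)-z_0\in\operatorname{int}Z_-$, then $\varphi_1(f(x,y_0))<\varphi_1(z_0)$, contrary to Definition 2.2. The second player is again treated symmetrically. □

We shall also use an elementary observation:
$$\text{a nonzero linear functional which is}\ \ge0\ \text{on an open set is}\ >0\ \text{there.}\tag{3}$$
Indeed, if $\varphi(z)=0$ and $\varphi(u)>0$, then $\varphi(z-tu)<0$ for all $t>0$.

In particular, every member of $Z_+^*\setminus\{0\}$ is positive on $\operatorname{int}Z_+$. Members of $Z_+^{*i}$, $Z_+^*$ and $Z_+^*\setminus\{0\}$ therefore satisfy the assumptions on $\varphi_j$ in (i), (ii) and (iii), respectively.

## 3. Necessary conditions

We begin with the separation of a point from a cone.

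**LEMMA 3.1.** *Let $K\ni0$ be a convex cone in $Z$, and let $-b\notin\operatorname{cl}K$. Then some $z^*\in Z^*$ satisfies $z^*\ge0$ on $K$ and $z^*(b)=1$.*

**PROOF.** Choose a continuous seminorm $p$ with $p(b+k)\ge1$ for all $k\in K$, and put
$$q(z):=\inf_{k\in K}p(z+k).$$
Since $K$ is a convex cone, $q$ is sublinear. Moreover $0\le q\le p$, $q(b)\ge1$, and $q=0$ on $-K$. The functional $tb\mapsto t$ is majorized by $q$ on $\mathbb Rb$, so it has a linear extension $z^*\le q$. Then $|z^*|\le p$, and $z^*\le0$ on $-K$. □

We now prove the main theorem. In the terminology of [11], its convexity assumption says that $f(X,y_0)$ is $Z_+$-convex and $f(x_0,Y)$ is $Z_-$-convex.

**THEOREM 3.2.** *Assume that $A_1$ and $A_2$ are convex.*

(i) *If $Z_+$ has a compact base and $(x_0,y_0)$ is a proper $Z_+$-saddle point, then it is a semi-saddle point of $(z_1^*\circ f,z_2^*\circ f)$ for some $z_1^*,z_2^*\in Z_+^{*i}$.*

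(ii) *If $K_1\setminus\{0\}$ and $K_2\setminus\{0\}$ are open and $(x_0,y_0)$ is a $Z_+$-saddle point, or merely a weak one, then there are $z_1^*,z_2^*\in Z_+^{*i}$ with $z_j^*>0$ on $D_j\setminus\{0\}$. The point $(x_0,y_0)$ is then a semi-saddle point of $(z_1^*\circ f,z_2^*\circ f)$, and it is strict if and only if*
$$f(x,y_0)\ne z_0\ \text{ for all }x\neq x_0,\qquad f(x_0,y)\ne z_0\ \text{ for all }y\ne y_0.\tag{4}$$

(iii) *If $(x_0,y_0)$ is a weak $Z_+$-saddle point, then it is a semi-saddle point of $(z_1^*\circ f,z_2^*\circ f)$ for some $z_1^*,z_2^*\in Z_+^*\setminus\{0\}$.*

**PROOF.** Fix $j$ and omit it from the notation. The cone $K$ is convex because $A$ is. By (1), every $z^*\in Z^*$ which is nonnegative on $K$ belongs to $Z_+^*$ and satisfies (2). We take the parts in reverse order.

(iii) Suppose that $\lambda(d+c)=-u$ with $\lambda\ge0$, $d\in D$, $c\in Z_+$ and $u\in\operatorname{int}Z_+$. Then $\lambda>0$ and $d=-(u/\lambda+c)\in\operatorname{int}Z_-$, which is excluded. Hence $K$ misses the open set $\operatorname{int}Z_-$, and $-e\notin\operatorname{cl}K$. Lemma 3.1 gives a nonzero $z^*$ which is nonnegative on $K$.

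(ii) By (3), the functional just found is positive on $K\setminus\{0\}$. By (1), this set contains $Z_+\setminus\{0\}$ and $D\setminus\{0\}$. Equality in Definition 2.2 therefore occurs exactly for the deviations with payoff $z_0$, which gives the assertion about (4).

(i) Since $A$ is convex and contains $0$, every $v\in K$ satisfies $tv\in A$ for all small $t>0$. Thus $K\subset T(A)$, and properness gives $-b\notin\operatorname{cl}K$ for every $b$ in the compact base $B$. Let $z_b^*$ be the functional given by Lemma 3.1. The open sets $\{z\mid z_b^*(z)>0\}$ cover $B$. Choose a finite subcover, indexed by $b_1,\dots,b_n$, and put
$$z^*:=z_{b_1}^*+\dots+z_{b_n}^*.$$
Every term is nonnegative on $K\supset B$, and at each point of $B$ some term is positive. Hence $z^*\ge0$ on $K$ and $z^*>0$ on $B$, so that $z^*\in Z_+^{*i}$. □

**REMARK 3.3.** Parts (i) and (iii) are exactly those of [11, Thm.3.2]. Part (ii) of that theorem asserts strictness without assuming (4), and in that form it is false.

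Take $X=Y=[0,1]$, $Z=\mathbb R$, $Z_+=[0,\infty)$ and $f\equiv0$. Every point is a $Z_+$-saddle point, $A_j=[0,\infty)$ is convex, and $K_j\setminus\{0\}=(0,\infty)$ is open. But all scalarizations are constant, so there is no strict semi-saddle point.

More generally, if (4) fails, no functions $\varphi_1,\varphi_2$ can make $(x_0,y_0)$ a strict semi-saddle point of $(\varphi_1\circ f,\varphi_2\circ f)$. Thus our part (ii) gives the printed conclusion in every case in which it is true. It also places the functionals in $Z_+^{*i}$, where [11] states only $Z_+^*\setminus\{0\}$.

**REMARK 3.4.** We compare the proof with the earlier ones.

For (iii), it is the usual argument, reduced to the separation of the single point $-e$. For (ii), no further separation takes place, so the Dubovitskii–Milyutin theorem drops out.

For (i), the standard route shows that the closed contingent cone is convex and contains $A$, and then invokes a cone separation theorem such as [1, Prop.3] or [7, Thm.3.22]. One can shorten that route by strongly separating $-B$ from the closed cone. The usual proof of strong separation, however, first finds one neighborhood of the origin that keeps all of $-B$ away from the cone, and then separates the enlarged convex set from it. A finite sum replaces both steps here. We use neither the convexity of $T(A)$ nor that of $B$, and the only separation argument needed is the proof of Lemma 3.1.

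**COROLLARY 3.5.** *Assume that $f(X,y)+Z_+$ and $f(x,Y)+Z_-$ are convex for all $x\in X$ and $y\in Y$. Let $S^w$ and $S^p$ be the sets of weak and proper $Z_+$-saddle points, and let $N(z_1^*,z_2^*)$ be the set of semi-saddle points of $(z_1^*\circ f,z_2^*\circ f)$. Then*
$$S^w=\bigcup_{z_1^*,z_2^*\in Z_+^*\setminus\{0\}}N(z_1^*,z_2^*).$$
*If $Z_+$ has a compact base, then also*
$$S^p=\bigcup_{z_1^*,z_2^*\in Z_+^{*i}}N(z_1^*,z_2^*).\tag{5}$$

**PROOF.** Theorem 3.2 gives the inclusions "$\subset$". Theorem 2.3 and the observation following it give the reverse inclusions. □

## 4. Necessary conditions without a compact base

Because $\operatorname{int}Z_+\neq\emptyset$, a compact base $B$ can exist only when $Z$ is finite-dimensional. To see this, choose a continuous seminorm $p$ with $p\ge1$ on $B$. The set $\{z\in Z_+\mid p(z)\le p(e)+1\}$ is a neighborhood of $e$ contained in the compact set $[0,p(e)+1]\,B$. By Riesz's theorem, a locally compact Hausdorff topological vector space has finite dimension [10, Thm.1.22].

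Replacing the finite sum by a series carries our proof to infinite dimensions. Recall that a set is *weakly Lindelöf* if every cover of it by weakly open sets has a countable subcover. For separable normed spaces, results of the following kind go back to [9] and [6], and we claim no priority in that case.

**THEOREM 4.1.** *Suppose that $Z_+=\operatorname{cone}[B]$ for a weakly Lindelöf set $B$ with $0\notin B$, and that $A_1,A_2$ are convex. Then $(x_0,y_0)$ is a proper $Z_+$-saddle point if and only if it is a semi-saddle point of $(z_1^*\circ f,z_2^*\circ f)$ for some $z_1^*,z_2^*\in Z_+^{*i}$.*

**PROOF.** Sufficiency is Theorem 2.3(i). For necessity, fix $j$. The cover of $B$ constructed in the proof of Theorem 3.2(i) is weakly open. Hence there are $\ell_1,\ell_2,\ldots\in Z^*$, all nonnegative on $K_j$, such that at each point of $B$ one of them is positive.

Choose a symmetric neighborhood $U$ of $0$ with $e+U\subset Z_+$. Then $|\ell_n|\le\ell_n(e)$ on $U$, so the series
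$$z_j^*:=\sum_{n=1}^\infty\frac{2^{-n}}{1+\ell_n(e)}\,\ell_n$$
converges absolutely on $U$, with $|z_j^*|\le1$ there. Since $U$ is absorbing, the series converges at every point of $Z$. Its sum is linear and bounded on $U$, hence continuous. It is nonnegative on $K_j$ and positive on $B$, as required. □

**COROLLARY 4.2.** *Under the convexity assumptions of Corollary 3.5, the equality* (5) *holds whenever $Z$ is separable and metrizable.*

**PROOF.** The set $B:=Z_+\setminus\{0\}$ is second countable, hence Lindelöf, and hence weakly Lindelöf. Apply Theorem 4.1. □

This covers, for example, $C[0,1]$ with the cone of nonnegative functions.

**REMARK 4.3.** Some restriction on the space or the cone is needed. Let $Z=\ell^\infty(\Gamma)$ with $\Gamma$ uncountable, let $Z_+$ be the usual cone, and let $f\equiv0$. Then $T(A_j)=Z_+$ is closed and pointed, so every point is a proper $Z_+$-saddle point.

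However, $Z_+^{*i}=\emptyset$. A member $z^*$ would, for some $n$, satisfy $z^*(1_{\{\gamma\}})>1/n$ for infinitely many $\gamma$. Positivity would then give $z^*(1_\Gamma)\ge m/n$ for every $m$, which is impossible.

## 5. Conclusions

Under cone convexity, Tanaka's necessary conditions all follow from separating single points from the cones $K_j$. The weak case needs one point. The case of open $K_j\setminus\{0\}$ needs no further separation, and it yields a strict semi-saddle point exactly when (4) holds. The proper case needs a finite sum of functionals when the ordering cone has a compact base, and a series when the cone is generated by a weakly Lindelöf set not containing the origin.
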